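\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[boxruled]{algorithm2e}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\PM}{P_{\mathcal{M}_r}}
\newcommand{\PA}{P_{\mathcal{A}_\Omega}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\begin{trivlist}\item[]{\emph{Proof.}}}{\hfill$\Box$\end{trivlist}}

\begin{document}
\title{On Convergence of Alternating Projections for Matrix Completion\\ from the Zero-Filled Initial Guess}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
The recovery of a low rank matrix from a small part of its entries has been studied intensively since [Cand\`es and Recht, 2009\cite{CR09}] and [Cand\`es and Tao, 2010\cite{CT10}]. A matrix $M\in\mathbb{R}^{n\times n}$ of rank $r$, with $n\ge2$, is seen only on an index set $\Omega$, and the task is to
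\begin{equation}\label{problem}
\hbox{find } X \quad\hbox{such that}\quad \operatorname{rank}(X)\le r \quad\hbox{and}\quad P_\Omega(X)=P_\Omega(M),
\end{equation}
where $P_\Omega$ sets the entries outside $\Omega$ to zero. In the standard model, $M$ is fixed and each index belongs to $\Omega$ independently with probability $p$. Let $M=U\Sigma V^\top$ be a compact singular value decomposition and let $\kappa=\sigma_1(M)/\sigma_r(M)$. The matrix is called $\mu$-incoherent if
\begin{equation}\label{incoherence}
\max_i\norm{U^\top e_i}^2\le\nu \quad\hbox{and}\quad \max_j\norm{V^\top e_j}^2\le\nu,\qquad\hbox{where } \nu=\frac{\mu r}{n}.
\end{equation}
No method can recover all such matrices unless $p$ is at least of order $\min\{1,\nu\log n\}$ (cf. \cite{CT10}).

Several methods are now known to reach or approach this limit. Nuclear norm minimization reaches it; see [Hariri, 2026\cite{H26a}] and [Yan et al., 2026\cite{Y26}]. Among nonconvex methods, Riemannian gradient descent with a multiscale initialization succeeds for $p\gtrsim\nu\log n\log(n\kappa)$ by [Cai, Lu and You, 2026\cite{CLY26}], and the smooth continuation algorithm of [Hariri, 2026\cite{H26b}] succeeds for $p\gtrsim\nu\log n$. Less is known about iterations which simply truncate the singular value decomposition at rank $r$. The singular value projection method of [Jain, Meka and Dhillon, 2010\cite{JMD10}], with step size $1/p$, was analyzed in [Ding and Chen, 2020\cite{DC20}]. The sufficient condition recorded for it in \cite[Table 1]{CLY26} is $p\gtrsim\kappa^4\mu^2r^2\log n/n$.

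Perhaps the simplest method for (\ref{problem}) is the alternating projection (AP) algorithm. It starts from $P_\Omega(M)$ and then repeatedly truncates to rank $r$ and restores the known entries. See [Jiang, Zhong, Liu and So, 2017\cite{JZLS17}] and, for the closely related Hard-Impute, [Mazumder, Hastie and Tibshirani, 2010\cite{MHT10}]. The main theorem of [Lai and Varghese, 2017\cite{LV17}] says that AP converges linearly from some neighborhood of $M$ if the tangent spaces of the two constraint sets at $M$ meet only in $0$. The exact asymptotic rate is given in [Vu, Chunikhina and Raich, 2022\cite{VCR22}], and an explicit neighborhood in [Vu and Raich, 2021\cite{VR21}]. For more general pairs of sets, see [Lewis and Malick, 2008\cite{LM08}], [Andersson and Carlsson, 2013\cite{AC13}] and [Noll and Rondepierre, 2016\cite{NR16}]. These results are local. They do not cover the usual initial guess, since $\E\norm{P_\Omega(M)-M}_F^2=(1-p)\norm{M}_F^2$. We know of no published proof that AP recovers $M$ from this initial guess when most entries are missing.

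The purpose of this paper is to remove the assumption of a good initial guess, and to find the sampling rate at which this is possible. We prove in Theorem~\ref{main} that the unmodified algorithm, started from $P_\Omega(M)$, converges to $M$ with high probability when
\begin{equation}\label{rate}
p\ \ge\ C_1\,\epsilon^{-2}\,\frac{\mu r}{n}\,(\kappa^2+\log n),
\end{equation}
where $C_1$ is an absolute constant and $0<\epsilon\le1/2$. For every $k$, the relative error after $k$ steps is at most $(1-p+\epsilon p)^k$, and the eventual contraction factor is within $\epsilon p$ of $1-p$. Thus AP attains the information theoretic order $\mu rn\log n$ of samples, for all ranks, whenever $\kappa^2=O(\log n)$. For larger $\kappa$, condition (\ref{rate}) asks for more than the methods of \cite{H26a,H26b} do. Theorem~\ref{failure} shows that this is a property of the algorithm. In a range of parameters which includes every fixed $p\le1/2$, there are matrices which AP never recovers once $p\le\nu\kappa^2/128$. The scale $\nu\kappa^2$ was shown in \cite[Theorem 3.4]{CLY26} to be necessary for the accuracy of a single spectral step. Here we show that no number of further steps repairs the error.

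The algorithm uses the same set $\Omega$ for about $p^{-1}\log n$ steps before any local theory applies. We expand this whole trajectory in powers of the sampling noise and bound the terms by trace moments. This strategy goes back to the dual certificate of \cite{CT10}; it was made sharp in \cite{H26a} and applied to a nonconvex iteration in \cite{H26b}. Two further ingredients are needed here. One is a bound on the expansion which does not deteriorate with the number of steps (Lemma~\ref{series}). The other is a moment estimate in which $\kappa^2$ and $\log n$ are added instead of multiplied (Proposition~\ref{moment}). For the latter we borrow the idea of comparing with a small auxiliary random matrix from [Bandeira and van Handel, 2016\cite{BvH16}] and [Lata{\l}a, van Handel and Youssef, 2018\cite{LvHY18}].

The rest of the paper has three sections. In \S2 we state the algorithm, prove its convergence under (\ref{rate}), and then construct the matrices on which it fails. In \S3 we prove the moment estimate. We close in \S4 with some remarks and an open problem.

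\section{The Alternating Projection Algorithm with Random Samples}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix or linear map, and $\norm{\cdot}_F$ for the Frobenius norm. Let $\PM(X)$ be a rank $r$ truncation of the singular value decomposition of $X$. It is unique if $\sigma_r(X)>\sigma_{r+1}(X)$. Let $\PA(Y)=P_\Omega(M)+P_{\Omega^c}(Y)$ be the projection onto the matrices which agree with $M$ on $\Omega$. The following is Algorithm 1 of \cite{LV17}, without a stopping rule and with the index of $Y_k$ shifted by one.

\begin{algorithm}[ht]
\caption{Alternating Projections from the Zero-Filled Matrix}\label{alg}
\KwData{The entries of $M$ on $\Omega$ and the rank $r$}
Set $Y_0=0$ and $X_0=\PA(Y_0)=P_\Omega(M)$\;
\For{$k=0,1,2,\dots$}{
\textbf{Step 1:} $Y_{k+1}=\PM(X_k)$\;
\textbf{Step 2:} $X_{k+1}=\PA(Y_{k+1})$\;}
\end{algorithm}

Throughout the paper we put
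$$
q=1-p,\qquad \rho=q+\epsilon p,\qquad a_k=1-q^k,\qquad \gamma_k=p/a_{k+1}\in[p,1].
$$
If $P_\Omega$ were replaced by its expectation, we would have $Y_k=a_kM$ exactly. The first subsection shows that the true iterates stay close to this sequence under (\ref{rate}). The second subsection treats smaller $p$.

\subsection{Convergence of Algorithm~\ref{alg} When $p\gtrsim\nu(\kappa^2+\log n)$}
In this subsection we assume (\ref{rate}) with $p\le 1$ and $C_1$ sufficiently large.

We first pass to symmetric matrices. The dilation $\widehat X=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ has eigenvalues $\pm\sigma_i(X)$. Extend $\Omega$ to a symmetric index set of order $2n$ by sampling the two diagonal blocks independently at the same rate. As long as the truncations are unique, Algorithm~\ref{alg} for $\widehat M$ with rank $2r$ produces $\widehat X_k$ and $\widehat Y_k$. So it suffices to study the following \emph{symmetric model}, in which we write $M,n,r$ again for $\widehat M,2n,2r$ and rescale $M$.

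The matrix $M$ is symmetric of rank $r$, with $\sigma_r(M)=1$ and $\norm M=\kappa$. The orthogonal projection $P$ onto its range satisfies $P_{ii}\le\nu$. The variables $\xi_{ij}=\xi_{ji}=p^{-1}\mathbf 1_{(i,j)\in\Omega}-1$ are independent and identically distributed for $i\le j$. We put
$$
\cH(A)=(\xi_{ij}A_{ij})_{i,j},\qquad\hbox{so that}\qquad P_\Omega(A)=pA+p\cH(A).
$$
Since $\nu\ge r/n$ and $p\le1$, assumption (\ref{rate}) gives
\begin{equation}\label{crude}
n\ge1000,\qquad r\le\norm M_F^2\le r\kappa^2\le n,\qquad \epsilon p\ge 1000\,n^{-1}\log n .
\end{equation}

We need three standard facts. The first is the resolvent expansion of [Kato, 1966\cite{Kato}], which does not use incoherence. Let $S_0=I-P$ and $S_l=-(M^\dagger)^l$ for $l\ge1$, where $M^\dagger$ is the pseudoinverse. Define $\Pi_1(E)=PE+EP-PEP$ and
\begin{equation}\label{Pij}
\Pi_j(E_1,\dots,E_j)=-\sum_{\substack{l_0,\dots,l_j\ge0\\ l_0+\dots+l_j=j-1}}S_{l_0}E_1S_{l_1}\cdots E_jS_{l_j},\qquad j\ge2 .
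\end{equation}
The sum has $\binom{2j-1}{j}\le4^j$ terms. In particular, $\norm{\Pi_j(E_1,\dots,E_j)}\le8^j\prod_i\norm{E_i}$ for all $j\ge1$, and the same holds in the Frobenius norm.

\begin{lemma}\label{kato}
If $E$ is symmetric and $\norm E\le1/16$, then
$$
\Pi(E):=\PM(M+E)-M=\sum_{j\ge1}\Pi_j(E,\dots,E).
$$
The remainder $R=\Pi-\Pi_1$ satisfies $\norm{R(E)}\le128\norm E^2$. If $\norm E_F\le1/16$, it also satisfies $\norm{R(E)}_F\le128\norm E_F^2$.
\end{lemma}
\begin{proof}
The matrix $M+E$ has $r$ eigenvalues of modulus at least $15/16$, and the others have modulus at most $1/16$. With $G=(\zeta I-M)^{-1}=\sum_{l\ge0}\zeta^{l-1}S_l$ we therefore have
$$
M+E-\PM(M+E)=\frac1{2\pi i}\oint_{|\zeta|=1/2}\zeta(\zeta I-M-E)^{-1}d\zeta=\sum_{j\ge0}\frac1{2\pi i}\oint_{|\zeta|=1/2}\zeta\,G(EG)^jd\zeta .
$$
The residues are $0$ for $j=0$, $S_0ES_0=E-\Pi_1(E)$ for $j=1$, and $-\Pi_j(E,\dots,E)$ for $j\ge2$. Summing a geometric series gives the bounds on $R$.
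\end{proof}

\begin{lemma}\label{lipschitz}
Suppose that two symmetric matrices $X,X'$ both satisfy $\sigma_r\ge3/4$ and $\sigma_{r+1}\le t\le1/4$. Then $\norm{\PM(X)-\PM(X')}_F\le(1+2t)\norm{X-X'}_F$.
\end{lemma}
\begin{proof}
On both matrices $\PM$ acts as the function $f(\lambda)=\lambda\mathbf 1_{|\lambda|>1/2}$. Let $u,u'$ be eigenvectors of $X,X'$ with eigenvalues $\lambda,\lambda'$. Then $u^\top(X-X')u'=(\lambda-\lambda')u^\top u'$ and $u^\top(f(X)-f(X'))u'=(f(\lambda)-f(\lambda'))u^\top u'$. So it suffices to show $|f(\lambda)-f(\lambda')|\le(1+2t)|\lambda-\lambda'|$. This is clear if both eigenvalues are kept or both are removed. Otherwise $|\lambda-\lambda'|\ge1/2$ and $|f(\lambda)-f(\lambda')|\le|\lambda-\lambda'|+t$.
\end{proof}

\begin{lemma}[cf. \cite{CR09}]\label{bernstein}
Let $(b_i)$ be an orthonormal basis of a Euclidean space of dimension at most $n^2$. Keep each $b_i$ independently with probability $p$, and let $P_\Omega$ project onto the span of the kept vectors. If $\cT$ is a fixed orthogonal projection with $\norm{\cT b_i}^2\le\nu'$ for all $i$, then for $0<t\le1$,
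$$
\mathbb P\{\norm{\cT P_\Omega\cT-p\cT}>tp\}\le2n^2\exp(-3t^2p/(8\nu')).
$$
\end{lemma}
\begin{proof}
The operator is the sum of the independent centered terms $(\mathbf 1_{b_i\text{ kept}}-p)(\cT b_i)(\cT b_i)^\top$. Each has norm at most $\nu'$, and the sum of their expected squares has norm at most $p\nu'$. By the matrix Bernstein inequality \cite[Theorem 1.4]{T12}, the probability is at most $2n^2\exp(-\frac{t^2p^2/2}{p\nu'+tp\nu'/3})$.
\end{proof}

Next we describe the random matrices which arise when $\cH$ and the maps $\Pi_j$ are composed repeatedly. Let $\cK$ be the set of deterministic real matrices $K$ with $K=PKP$ and $\norm K\le1$.

\begin{definition}
Let $s\ge0$, let $K_1,\dots,K_s\in\cK$, and let $F$ be a forest with $L$ edges on the vertices $0,1,\dots,s$. An edge of the form $\{t-1,t\}$ is called short, and any other edge is called long. Let $L_1$ be the number of short edges. The random matrix $\Phi$ with entries
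$$
\Phi_{ab}=\kappa^{L_1}\sum_{\substack{1\le i_0,\dots,i_s\le n\\ i_0=a,\ i_s=b}}\ \prod_{t=1}^s(K_t)_{i_{t-1}i_t}\prod_{\{x,y\}\in F}\xi_{i_xi_y}
$$
is a diagram of degree $L$. The diagram is open if $0$ and $s$ lie in different components of $F$.
\end{definition}

For example, $I$ is a diagram of degree $0$, each $K\in\cK$ is an open diagram of degree $0$, and $\cH(M)=\kappa\cH(M/\kappa)$ is a diagram of degree $1$. The transpose of a diagram is a diagram. The product of two diagrams is obtained by gluing their forests at one vertex. Hence it is a diagram, the degrees add, and it is open if one of the factors is open. Finally, if $\Phi$ is open, then adding the edge $\{0,s\}$ creates no cycle. So $\cH(\Phi)$ is a diagram of degree $L+1$ when $s\ge2$, and $\kappa^{-1}$ times such a diagram when $s=1$.

The proof of the following estimate is postponed to \S3.

\begin{proposition}\label{moment}
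There is an absolute constant $C_0\ge1$ with the following property. If $\Phi$ is a diagram of degree $L\ge1$ and $N$ is an integer with $\max\{\kappa^2,8L\}\le N\le p/\nu$, then
$$
|\E\tr\Phi|\le n^2\,(C_0N\nu/p)^{L/2}.
$$
\end{proposition}

For a random matrix $A$, let $[A]_j$ be the infimum of $\sum_i|c_i|$ over all finite representations $A=\sum_ic_i\Phi_i$ with deterministic $c_i\in\mathbb R$ and diagrams $\Phi_i$ of degree $j$. It is infinite if there is no such representation. Define $[A]_j^\circ$ in the same way using only open diagrams. We fix
$$
c_0=10^{-4},\qquad \eta=c_0^2\epsilon,\qquad m=\lceil20\log n\rceil .
$$

\begin{lemma}\label{tail}
If $1\le j\le m+1$ and $[A]_j<\infty$, then $\norm A\le(\eta/2)^j[A]_j$ with probability at least $1-n^{-38}$.
\end{lemma}
\begin{proof}
Let $\ell=\lceil m/j\rceil$ and $L=2\ell j$, so that $2m\le L\le4m$. Let $N=\lceil\kappa^2\rceil+32m$. By (\ref{rate}), $C_0N\nu/p\le(\eta/(2e))^2$. If $\Phi$ is a diagram of degree $j$, then $(\Phi\Phi^\top)^\ell$ is a diagram of degree $L$, and Proposition~\ref{moment} gives $\E\tr(\Phi\Phi^\top)^\ell\le n^2(\eta/(2e))^L$. The triangle inequality for the norm $(\E\tr(AA^\top)^\ell)^{1/(2\ell)}$ now yields $\E\norm A^{2\ell}\le n^2(\eta/(2e))^L[A]_j^{2\ell}$. By Markov's inequality, the failure probability is at most $n^2e^{-L}\le n^{-38}$.
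\end{proof}

For a formal power series $A=\sum_jA_jz^j$ with random matrix coefficients, put $[A]=\sum_j\eta^j[A_j]_j$ and $[A]^\circ=\sum_j\eta^j[A_j]_j^\circ$. The rules for diagrams give
$$
[A]\le[A]^\circ,\qquad [AB]\le[A][B],\qquad [AB]^\circ\le\min\{[A]^\circ[B],\ [A][B]^\circ\},
$$
\begin{equation}\label{Hrule}
[z\cH(A)]\le\eta[A]^\circ,\qquad [z\cH(M)]\le\eta .
\end{equation}
We have $[P]^\circ\le1$, $[S_0]\le2$, and $[S_l]^\circ\le1$ for $l\ge1$. Every term of (\ref{Pij}) contains some $S_l$ with $l\ge1$. Therefore
$$
[\Pi_1(E)]^\circ\le3[E],\qquad [\Pi_j(E_1,\dots,E_j)]^\circ\le8^j[E_1]\cdots[E_j].
$$
Thus the truncation produces open diagrams, to which $\cH$ can be applied again.

If a series $E$ has no constant term, the expansion in Lemma~\ref{kato} defines formal series $\Pi(E)$ and $R(E)$, each coefficient being a finite sum. For two such series with $[E],[E']\le t\le1/16$, multilinearity gives
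\begin{equation}\label{Rrule}
[R(E)-R(E')]^\circ\le\sum_{j\ge2}j8^jt^{j-1}[E-E']\le384\,t\,[E-E'].
\end{equation}
If the coefficients of $E$ are symmetric, then so are those of $\Pi(E)$, and $\Pi(\Pi(E))=\Pi(E)$. Indeed, each coefficient involves only finitely many coefficients of $E$, so we may suppose that $E$ is a polynomial. Both assertions then hold for small real $z$, because $\PM$ preserves symmetry and is idempotent. Hence they hold for the Taylor coefficients.

We now expand the algorithm. Since $qa_k+p=a_{k+1}$, every matrix $B$ satisfies
\begin{equation}\label{onestep}
\PA\big(a_k(M+B)\big)=a_{k+1}\big(M+(1-\gamma_k)B+\gamma_k\cH(q^kM-a_kB)\big).
\end{equation}
Accordingly, we define formal series without constant term by $B_0=0$ and
$$
W_k=z\cH(q^kM-a_kB_k),\qquad E_k=(1-\gamma_k)B_k+\gamma_kW_k,\qquad B_{k+1}=\Pi(E_k).
$$

\begin{lemma}\label{series}
For every $k\ge0$,
$$
a_k[B_k]^\circ\le c_0(\rho^k-q^k),\qquad [B_k]^\circ\le c_0\min\{\epsilon,\rho^k\},\qquad [W_k]\le\eta\rho^k .
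$$
\end{lemma}
\begin{proof}
All three bounds hold for $k=0$. For $k\ge1$, the first implies the third by (\ref{Hrule}). It also implies the second. Indeed, $\rho^k-q^k\le\rho^ka_k$, and convexity applied to $\rho=(1-\epsilon)q+\epsilon$ gives $\rho^k-q^k\le\epsilon a_k$.

Assume the bounds for $k$. From $\Pi(B_k)=B_k$ we get $\Pi_1(B_k)=B_k-R(B_k)$. Hence
$$
B_{k+1}=(1-\gamma_k)B_k+\gamma_k\Pi_1(W_k)+\big(R(E_k)-R(B_k)\big)+\gamma_kR(B_k).
$$
Let $t=[B_k]+[W_k]\le2c_0\min\{\epsilon,\rho^k\}$. Then $[E_k]\le t$, $[E_k-B_k]\le\gamma_kt$ and $t^2\le4c_0^2\epsilon\rho^k$. By (\ref{Rrule}),
$$
[B_{k+1}]^\circ\le(1-\gamma_k)[B_k]^\circ+\gamma_k(3\eta\rho^k+768t^2)\le(1-\gamma_k)[B_k]^\circ+\gamma_kc_0\epsilon\rho^k,
$$
because $3075c_0\le1$. Multiplying by $a_{k+1}$ and using $(1-\gamma_k)a_{k+1}=qa_k$, we obtain
$$
a_{k+1}[B_{k+1}]^\circ\le qc_0(\rho^k-q^k)+c_0\epsilon p\rho^k=c_0(\rho^{k+1}-q^{k+1}).
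$$
\end{proof}

We can now prove the main result. It is stated for the original matrix, which need not be symmetric.

\begin{theorem}\label{main}
There is an absolute constant $C_1$ with the following property. Let $M\in\mathbb R^{n\times n}$ have rank $r$ and condition number $\kappa$ and satisfy (\ref{incoherence}). Let $0<\epsilon\le1/2$, and suppose that each entry is observed independently with probability
$$
p\ge C_1\epsilon^{-2}\mu r(\kappa^2+\log n)/n .
$$
Put $q=1-p$ and $\rho=1-p+\epsilon p$. Then, with probability at least $1-n^{-10}$, the iterates of Algorithm~\ref{alg} satisfy the following.
\begin{enumerate}
\item[(a)] For all $k\ge0$, $\sigma_r(X_k)\ge\frac34p\,\sigma_r(M)$ and $\sigma_{r+1}(X_k)\le\frac14p\,\sigma_r(M)$. In particular, every truncation is unique.
\item[(b)] For all $k\ge0$, $\norm{Y_k-(1-q^k)M}_F\le(\rho^k-q^k)\norm M_F$. Consequently,
$$
\norm{X_k-M}_F\le\norm{Y_k-M}_F\le\rho^k\norm M_F .
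$$
\item[(c)] For all $k\ge4p^{-1}\log(2n)$, $\norm{(Y_{k+1}-M)-q(Y_k-M)}_F\le\epsilon p\norm{Y_k-M}_F$.
\end{enumerate}
\end{theorem}
\begin{proof}
We work in the symmetric model, where the range in (c) becomes $k\ge4p^{-1}\log n$. Let $k_0$ be the least integer with $\rho^{k_0}\le n^{-2}$. Since $\rho\le1-p/2$, we have $k_0\le\lceil4p^{-1}\log n\rceil\le n$.

Apply Lemma~\ref{tail} to the coefficients of degree at most $m+1$ of $B_k$ and $W_k$ for $k\le k_0$. There are at most $n^3$ of them. Also apply Lemma~\ref{bernstein} to the orthogonal projection $\Pi_1$ on the space of symmetric matrices, with the basis formed by $e_ie_i^\top$ and $(e_ie_j^\top+e_je_i^\top)/\sqrt2$. Each basis element $b$ satisfies $\norm{\Pi_1(b)}_F^2\le2\norm{Pb}_F^2\le2\nu$. Thus, with probability at least $1-n^{-10}$, all these coefficient bounds hold and
\begin{equation}\label{rip}
\norm{\Pi_1P_\Omega\Pi_1-p\Pi_1}\le\epsilon p/2 .
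\end{equation}
Fix such a set $\Omega$. The rest of the proof is deterministic.

\emph{An approximate trajectory.} For a series $A$, let $\norm A_\star=\sum_j2^j\norm{A_j}$. This norm is submultiplicative. For $k\le k_0$, let $\tilde B_k$ be the part of $B_k$ of degree at most $m$. Then $\tilde W_k=z\cH(q^kM-a_k\tilde B_k)$ is the part of $W_k$ of degree at most $m+1$. The coefficient bounds and Lemma~\ref{series} give
\begin{equation}\label{star}
\norm{\tilde B_k}_\star\le[B_k]\le c_0,\qquad \norm{\tilde W_k}_\star\le[W_k]\le c_0 .
\end{equation}
Put $\tilde E_k=(1-\gamma_k)\tilde B_k+\gamma_k\tilde W_k$. The series $\Pi(\tilde E_k)$ agrees with $B_{k+1}$ up to degree $m$, and $\norm{\Pi(\tilde E_k)}_\star\le\sum_{j\ge1}(8c_0)^j\le1$. Let $\bar B_k$ and $\bar E_k$ be the values of $\tilde B_k$ and $\tilde E_k$ at $z=1$. All sums converge absolutely there, so
\begin{equation}\label{defect}
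\norm{\Pi(\bar E_k)-\bar B_{k+1}}\le2^{-m}\le n^{-13},\qquad k<k_0 .
\end{equation}

\emph{Comparison with the true trajectory.} Write $Y_k=a_k(M+B_k^*)$, with $B_0^*=0$, and $X_k=a_{k+1}(M+E_k^*)$. Let $\delta_k=\norm{B_k^*-\bar B_k}_F$. We claim that $\delta_k\le n^{-6}$ for $k\le k_0$. Clearly $\delta_0=0$. Suppose that the claim holds up to some $k<k_0$. By (\ref{onestep}),
$$
a_{k+1}(E_k^*-\bar E_k)=a_kP_{\Omega^c}(B_k^*-\bar B_k),
$$
so $\norm{E_k^*-\bar E_k}_F\le\delta_k$. By (\ref{star}), $\norm{\bar E_k}\le c_0$ and $\norm{\bar E_k-\bar B_k}\le2c_0\gamma_k$. It follows that $M+\bar E_k$ and $M+E_k^*$ both have $\sigma_r\ge3/4$. Both also lie within $2c_0\gamma_k+2n^{-6}\le\gamma_k/4$, in operator norm, of the matrix $M+B_k^*$, whose rank is at most $r$. So both have $\sigma_{r+1}\le\gamma_k/4$. Multiplication by $a_{k+1}=p/\gamma_k\ge p$ gives (a) for this $k$.

Lemma~\ref{lipschitz} and (\ref{defect}) now give
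$$
\delta_{k+1}\le(1+\gamma_k/2)\delta_k+n^{-25/2},
$$
and the same inequality holds at all earlier steps. Since $1-q^j\ge jpq^j$, we have $\gamma_{j-1}=p+pq^j/(1-q^j)\le p+1/j$. Hence
$$
\sum_{j<k_0}\gamma_j\le pk_0+1+\log k_0\le5\log n+2 .
$$
Therefore $\delta_{k+1}\le k_0\cdot en^{5/2}\cdot n^{-25/2}\le n^{-6}$, which proves the claim.

Statement (b) is trivial for $k=0$. For $1\le k\le k_0$, the minimality of $k_0$ and (\ref{crude}) give $\rho^k-q^k\ge\epsilon p\rho^{k-1}\ge n^{-3}$. The matrix $Y_k-a_kM=a_kB_k^*$ has rank at most $2r$. By Lemma~\ref{series} and (\ref{star}),
$$
\norm{Y_k-a_kM}_F\le\sqrt{2r}\,\big(c_0(\rho^k-q^k)+n^{-6}\big)\le\sqrt r\,(\rho^k-q^k).
$$
As $\sqrt r\le\norm M_F$, this proves (b) for $k\le k_0$.

\emph{The remaining steps.} Suppose that (b) holds for some $k\ge k_0$, and let $\Delta_k=Y_k-M$. By (\ref{crude}), $\norm{\Delta_k}_F\le\rho^k\norm M_F\le1/n$. Since $X_k=M+P_{\Omega^c}\Delta_k$, statement (a) holds for $k$. We have $\Delta_{k+1}=\Pi(P_{\Omega^c}\Delta_k)$ and $\Delta_k=\Pi(\Delta_k)$. Thus
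$$
\Delta_{k+1}-q\Delta_k=(p\Pi_1-\Pi_1P_\Omega\Pi_1)\Delta_k+\Pi_1P_{\Omega^c}R(\Delta_k)+R(P_{\Omega^c}\Delta_k)-qR(\Delta_k).
$$
By (\ref{rip}), Lemma~\ref{kato} and (\ref{crude}), the right side has Frobenius norm at most $(\epsilon p/2+384/n)\norm{\Delta_k}_F\le\epsilon p\norm{\Delta_k}_F$. This is the inequality in (c). It implies
$$
\norm{\Delta_{k+1}+q^{k+1}M}_F\le\big(q(\rho^k-q^k)+\epsilon p\rho^k\big)\norm M_F=(\rho^{k+1}-q^{k+1})\norm M_F,
$$
which is (b) for $k+1$. The theorem follows by induction.
\end{proof}

\subsection{Failure of Algorithm~\ref{alg} When $p\lesssim\nu(\kappa^2+\log n)$}
We return to the original model. Let $C_2$ be a sufficiently large absolute constant, and assume
\begin{equation}\label{range}
r\ge2,\qquad C_2\le\mu\le n/r,\qquad 0<p\le1/2 .
\end{equation}
In particular, $n$ is large. Let $h=\lfloor n/4\rfloor$, $u=h^{-1/2}(1,\dots,1)^\top\in\mathbb R^h$ and $\alpha=\sqrt{\nu p}$. We use the following case of [Lei and Rinaldo, 2015\cite{LR15}, Theorem 5.2]: there is an absolute constant $C$ such that, if $hp\ge\log n$, then with probability at least $1-n^{-3}$,
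\begin{equation}\label{noise}
\norm{P_\Omega(uu^\top)-puu^\top}\le C\sqrt{p/n}=C\alpha/\sqrt{\mu r}.
\end{equation}

The next lemma shows that one heavy row can occupy a spare unit of rank forever.

\begin{lemma}\label{trap}
Assume (\ref{range}), $p>\frac18\nu\log n$ and $\mu rp^4\ge C_2$. Run Algorithm~\ref{alg} with rank $2$ on the $(h+1)\times h$ matrix of rank one
$$
A=\begin{pmatrix}\sqrt\nu\,u^\top\\ uu^\top\end{pmatrix}.
$$
With probability at least $1-3n^{-3}$, we have $\sigma_2(X_k)>\alpha/4\ge\sigma_3(X_k)$ for all $k\ge0$.
\end{lemma}
\begin{proof}
The hypotheses give $\alpha\le p/2$ and $hp^2\ge np^5/5\ge C_2\log n/40$. Let $x_k^\top$ be the first row of $X_k$, and let $x_k^\perp$ be the component of $x_k$ orthogonal to $u$. Write the lower $h\times h$ blocks of $Y_k$ and $X_k$ as $a_kuu^\top+D_k$ and $a_{k+1}uu^\top+G_k$. Then
$$
D_0=0,\qquad G_0=P_\Omega(uu^\top)-puu^\top,\qquad G_k=P_{\Omega^c}(D_k)+q^kG_0 .
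$$
Let $Q_k$ be the orthogonal projection onto the span of $u$ and $x_k$. Define an orthogonal projection on $h\times h$ matrices by
$$
\cT_k(G)=uu^\top G+(I-uu^\top)GQ_k .
$$
Put $\theta=10^{-5}$, $g=\theta p^2\alpha$ and $\lambda=1-p/8$.

We use three events, each of which fails with probability at most $n^{-3}$. First, $\norm{G_0}\le g$ by (\ref{noise}). Second, by Chernoff's inequality, the observed fraction $\hat p$ of the first row lies in $[0.9p,1.1p]$. Then
$$
\norm{x_0}^2=\nu\hat p\le1.1\alpha^2,\qquad \norm{x_0^\perp}^2=\nu\hat p(1-\hat p)\ge0.4\alpha^2 .
$$
The range of $Q_0$ is spanned by the indicators of the observed and the unobserved positions of that row, and both sets have at least $0.9ph$ elements. Hence $\norm{\cT_0(e_ie_j^\top)}_F^2\le1/h+(Q_0)_{jj}\le3/(ph)$. Third, we condition on the first row and apply Lemma~\ref{bernstein} to the lower block with $t=1/2$. This gives $\norm{\cT_0P_{\Omega^c}\cT_0}\le1-p/2$, and so $\norm{\cT_0P_{\Omega^c}}\le1-p/4$.

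On these events we prove by induction that
\begin{equation}\label{induction}
\norm{D_k}_F\le\frac{3g}p(\lambda^k-q^k),\qquad \norm{x_k-x_0}\le\theta p\alpha(1-\lambda^k).
\end{equation}
Both bounds are trivial for $k=0$. Assume them for $k$. Then $\norm{G_k}\le\norm{D_k}_F+q^kg\le3\theta p\alpha\lambda^k$. Write
$$
X_k=A_k+\begin{pmatrix}0\\G_k\end{pmatrix},\qquad A_k=\begin{pmatrix}x_k^\top\\a_{k+1}uu^\top\end{pmatrix}.
$$
We have $\norm{x_k^\perp}\ge0.6\alpha$ and $\norm{x_k}\le2\alpha\le a_{k+1}$. So $A_k$ has rank two, with $\sigma_1(A_k)\sigma_2(A_k)=a_{k+1}\norm{x_k^\perp}$ and $\sigma_1(A_k)\le\sqrt2a_{k+1}$. Hence $\sigma_2(A_k)\ge0.42\alpha$. Weyl's inequality gives the assertion of the lemma for this $k$.

The column space of $A_k$ is spanned by $(1,0)$ and $(0,u)$, and its row space is the range of $Q_k$. Lemma~\ref{kato}, applied to the dilation of $A_k/\sigma_2(A_k)$, gives
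$$
Y_{k+1}=A_k+\begin{pmatrix}0\\\cT_k(G_k)\end{pmatrix}+R_k,\qquad \norm{R_k}\le\frac{128\norm{G_k}^2}{\sigma_2(A_k)} .
$$
The rank of $R_k$ is at most $8$, so $\norm{R_k}_F\le1000\norm{G_k}^2/\alpha$. Looking at the first row, we find
$$
\norm{x_{k+1}-x_k}\le\norm{R_k}_F\le9000\,\theta^2p^2\alpha\lambda^{k}\le\theta p\alpha(\lambda^k-\lambda^{k+1}).
$$
This proves the second bound in (\ref{induction}) for $k+1$.

For the lower block, note that $Q_k-Q_0$ is the difference of the projections onto $x_k^\perp$ and $x_0^\perp$. Thus $\norm{Q_k-Q_0}_F\le\sqrt2\norm{x_k-x_0}/\norm{x_0^\perp}\le3\theta p$, and
$$
\norm{D_{k+1}-\cT_0(G_k)}_F\le3003\,\theta p\norm{G_k}\le\frac p8\big(\norm{D_k}_F+q^kg\big).
$$
Since $\norm{\cT_0(G_0)}_F\le\sqrt3\norm{G_0}$, we also have $\norm{\cT_0(G_k)}_F\le(1-p/4)\norm{D_k}_F+\sqrt3q^kg$. Therefore $\norm{D_{k+1}}_F\le\lambda\norm{D_k}_F+2q^kg$. As $3(\lambda-q)/p\ge2$, the first bound in (\ref{induction}) follows for $k+1$.
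\end{proof}

With this lemma we can prove the second main result.

\begin{theorem}\label{failure}
Assume (\ref{range}), let $\kappa\ge1$, and suppose that one of the following holds:
$$
\hbox{\rm(i)}\quad p\le\frac{\nu\log n}{8};\qquad\qquad \hbox{\rm(ii)}\quad p\le\frac{\nu\kappa^2}{128}\ \hbox{ and }\ \mu rp^4\ge C_2 .
$$
Then there is a fixed $\mu$-incoherent matrix $M\in\mathbb R^{n\times n}$ of rank $r$ and condition number $\kappa$ such that, with probability at least $1-1/n$, Algorithm~\ref{alg} with the correct rank $r$ satisfies $\inf_k\norm{Y_k-M}>0$. If {\rm(ii)} holds and {\rm(i)} does not, then on the same event $\norm{Y_k-M}\ge\sigma_r(M)$ for all $k$.
\end{theorem}
\begin{proof}
For $0\le j\le r$, let $J_j$ be the $h\times h$ orthogonal projection onto the span of the indicators of $j$ disjoint sets of size $\lfloor h/r\rfloor$. Its diagonal entries are at most $10r/n=10\nu/\mu$. The block diagonal matrices below are padded with zeros to size $n\times n$.

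In case (i) we use the missed row argument of \cite{CT10}. Let $w\in\mathbb R^h$ be the normalized indicator of $\lceil1/\nu\rceil\le2/\nu$ coordinates. The matrix $M=\diag(\kappa uw^\top,J_{r-1})$ has the required rank, condition number and incoherence. Each of its first $h$ rows, independently, has no nonzero entry observed with probability at least $(1-p)^{2/\nu}\ge e^{-4p/\nu}\ge n^{-1/2}$. So such a row exists with probability at least $1-e^{-h/\sqrt n}\ge1-1/n$. Any truncation of a singular value decomposition preserves zero rows. Hence this row is zero in every iterate.

Now suppose that (ii) holds and (i) does not. Let $\beta=\alpha/p=\sqrt{\nu/p}\le1/2$ and $\omega=\sqrt{1+\nu}/\kappa$. By (ii), $\omega\le\beta/8$. With $A$ as in Lemma~\ref{trap}, put
$$
M=\diag(A,\ \beta J_{r-2},\ \omega uu^\top).
$$
This matrix has rank $r$ and satisfies (\ref{incoherence}). Its extreme nonzero singular values are $\sqrt{1+\nu}$ and $\omega$, so its condition number is $\kappa$.

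Consider the three blocks separately. Run the algorithm on $A$ with rank $2$. By Lemma~\ref{trap}, each $X_k$ has exactly two singular values larger than $\alpha/4$. Next run it on $\beta J_{r-2}$ with rank $r-2$; there is nothing to do if $r=2$. Theorem~\ref{main} applies with $\epsilon=1/2$, because $p>\nu\log n/8$ and $\mu\ge C_2$. By part (a) and $p\beta=\alpha$, each $X_k$ has exactly $r-2$ singular values larger than $\alpha/4$. Finally, (\ref{noise}) gives $\norm{P_\Omega(\omega uu^\top)}\le2p\omega\le\alpha/4$. These three statements hold together with probability at least $1-1/n$.

It follows by induction that the iterate $Y_k$ for $M$ is block diagonal, that its first two blocks are the iterates of the two separate runs, and that its third block is zero. Indeed, if this holds for $k$, then $X_k$ has exactly $r$ singular values larger than $\alpha/4$. Two of them are in the first block and $r-2$ are in the second, and the truncation keeps precisely these. Hence $\norm{Y_k-M}\ge\omega=\sigma_r(M)$ for all $k$.
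\end{proof}

\section{Moments of Diagrams}
This section contains the proof of Proposition~\ref{moment}, in the symmetric model. Fix a diagram with matrices $K_1,\dots,K_s$ and a forest $F$ with $L\ge1$ edges, of which $L_1$ are short. For a partition $\tau$ of $\{0,\dots,s\}$ into $|\tau|$ blocks, put $d(\tau)=s+1-|\tau|$. If $0$ and $s$ lie in the same block, let
$$
S(\tau)=\sum_i\prod_{t=1}^s(K_t)_{i_{t-1}i_t},
$$
where $i$ runs over the maps $\{0,\dots,s\}\to\{1,\dots,n\}$ which are constant on the blocks. Let $S^*(\tau)$ be the same sum restricted to the maps which take different values on different blocks.

The first bound below, together with its proof, is Lemma A.1 of \cite{H26a} with the contractions $K_t$ inserted. See also [Mingo and Speicher, 2012\cite{MS12}].

\begin{lemma}\label{cycle}
We have $|S(\tau)|\le n^2\nu^{d(\tau)}$. If $s\nu\le1$, then $|S^*(\tau)|\le2^sn^2\nu^{d(\tau)}$.
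\end{lemma}
\begin{proof}
Let $Q_a=Pe_ae_a^\top P$. Then $\sum_aQ_a=P$, $\norm{Q_a}\le\nu$ and $\norm{\sum_aQ_a^2}\le\nu$. Moreover,
$$
S(\tau)=\sum_i\tr(K_1Q_{i_1}K_2Q_{i_2}\cdots K_sQ_{i_s}).
$$
Regard $\tau$ as a partition of $\{1,\dots,s\}$; it still has $|\tau|$ blocks. Take the tensor product of $\mathbb R^n$ with one copy of $\mathbb R^{n+1}$ for each block, and let $f_0,\dots,f_n$ be an orthonormal basis of each copy. Let $T_t$ act on $\mathbb R^n$ and on the copy belonging to the block of $t$ as
$$
\sum_{a=1}^nQ_a\otimes f_0f_a^\top,\qquad \sum_{a=1}^nQ_a\otimes f_af_a^\top,\qquad \sum_{a=1}^nQ_a\otimes f_af_0^\top,
$$
according as $t$ is the first, an intermediate, or the last element of its block. If the block is $\{t\}$, use $P\otimes f_0f_0^\top$ instead. The norms of these four operators are at most $\sqrt\nu$, $\nu$, $\sqrt\nu$ and $1$. So a block of size $b$ contributes at most $\nu^{b-1}$ to the norm of $(K_1\otimes I)T_1\cdots(K_s\otimes I)T_s$. The compression of this product to $\mathbb R^n\otimes f_0\otimes\dots\otimes f_0$ is $\sum_iK_1Q_{i_1}\cdots K_sQ_{i_s}$. Hence $|S(\tau)|\le n\nu^{s-|\tau|}\le n^2\nu^{d(\tau)}$, as $\nu\ge1/n$.

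By M\"obius inversion on the lattice of partitions, $S^*(\tau)$ is a linear combination of the sums $S(\tau')$ over the coarsenings $\tau'$ of $\tau$. The coefficient of $S(\tau')$ has modulus $\prod(b-1)!$, where $b$ runs over the numbers of blocks of $\tau$ contained in the blocks of $\tau'$. This is the number of permutations of the blocks of $\tau$ whose cycles form $\tau'$. The generating function of permutations by their number of cycles gives
$$
\sum_{\tau'}\nu^{|\tau|-|\tau'|}\prod(b-1)!=\prod_{j=1}^{|\tau|-1}(1+j\nu)\le2^s,
$$
and the second bound follows.
\end{proof}

The next lemma is the source of the gain on short edges. For a real symmetric $N\times N$ matrix $Z$, put
$$
\Lambda(Z)=N^{-(s+1)}\sum_{1\le j_0,\dots,j_s\le N}\ \prod_{\{x,y\}\in F}Z_{j_xj_y}.
$$

\begin{lemma}\label{forest}
If all entries of $Z$ have modulus at most $2$, then $|\Lambda(Z)|\le2^{L-L_1}(\norm Z/N)^{L_1}$.
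\end{lemma}
\begin{proof}
The short edges divide the vertices into intervals, some of which may be single vertices. We prove the bound by induction on the number of intervals, allowing an additional factor $g_x(j_x)$ with $|g_x|\le1$ at each vertex $x$.

Contracting the intervals turns $F$ into a forest whose edges are the long edges. So some interval $\mathcal I$ meets at most one long edge. Let $x\in\mathcal I$ be the endpoint of that edge, or any vertex of $\mathcal I$ if there is no such edge. Let $\ell$ be the number of short edges in $\mathcal I$. Average the factors belonging to $\mathcal I$ over the labels of $\mathcal I\setminus\{x\}$. The result is $g_x\varphi\psi$, a function of $j_x$, where $\varphi$ and $\psi$ come from the two sides of $x$. They are obtained from the constant function $1$ by multiplications with functions $g_y$ and by $\ell$ applications of $Z/N$ in total. The Cauchy--Schwarz inequality for the uniform probability measure gives
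$$
\frac1N\sum_{j=1}^N|g_x(j)\varphi(j)\psi(j)|\le(\norm Z/N)^\ell .
$$
If $\mathcal I$ meets no long edge, averaging over $j_x$ leaves a constant factor of modulus at most $(\norm Z/N)^\ell$. If it meets the long edge $\{x,y\}$, averaging over $j_x$ leaves a function of $j_y$ bounded by $2(\norm Z/N)^\ell$. We take out this bound and absorb the remaining function into $g_y$. In both cases one interval has been removed.
\end{proof}

We now combine the two lemmas to prove Proposition~\ref{moment}.

\begin{proof}
If a vertex $t$ with $0<t<s$ lies on no edge, we delete it and replace $K_t,K_{t+1}$ by $K_tK_{t+1}\in\cK$. This cannot decrease $L_1$, so it multiplies $\Phi$ by a factor of at least one. Hence we may assume $s+1\le2L+2\le4L\le N/2$. In particular, $s\nu\le1$.

A partition $\tau$ sends each edge of $F$ to an unordered pair of blocks, which may be equal. Let $L'$ be the number of distinct pairs obtained. Call $\tau$ admissible if each of these pairs comes from at least two edges, so that $L'\le L/2$. The forest $F$ has $s+1-L$ components. Its image has $|\tau|$ vertices, $L'$ edges, and no more components than $F$. Thus $|\tau|-L'\le s+1-L$. For admissible $\tau$ this gives
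\begin{equation}\label{count}
d(\tau)\ge L-L'\ge L/2 .
\end{equation}

Group the terms of $\tr\Phi$ by the partition $\tau$ into the level sets of $i$. The expectation of $\prod\xi_{i_xi_y}$ depends only on $\tau$, and it vanishes unless $\tau$ is admissible. Since $|\E\xi_{11}^b|\le p^{1-b}$ for $b\ge2$, its modulus is at most $p^{L'-L}\le p^{-d(\tau)}$. Lemma~\ref{cycle}, (\ref{count}) and $N\nu\le p$ give
\begin{equation}\label{reduced}
|\E\tr\Phi|\le2^sn^2\kappa^{L_1}\sum_{\tau}(\nu/p)^{d(\tau)}\le2^sn^2\kappa^{L_1}(N\nu/p)^{L/2}\sum_\tau N^{-d(\tau)} .
\end{equation}
Here we let the sums run over all admissible partitions, whether or not they join $0$ and $s$.

Let $Z$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Then $\E Z_{11}=0$, and $\E Z_{11}^b=(2^b+2(-1)^b)/3\ge1$ for $b\ge2$. At least $(N/2)^{|\tau|}$ labelings $j$ have the blocks of $\tau$ as their level sets. Therefore
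$$
\sum_\tau N^{-d(\tau)}\le2^{s+1}\,\E\Lambda(Z)\le2^{s+1+L}\,\E(\norm Z/N)^{L_1}
$$
by Lemma~\ref{forest}. By \cite[Corollary 4.4.8]{V18}, there is an absolute constant $C$ such that $\mathbb P\{\norm Z>C(\sqrt N+t)\}\le4e^{-t^2}$ for all $t>0$. Since $L_1\le N$, integration gives $\E\norm Z^{L_1}\le(C'\sqrt N)^{L_1}$ with an absolute constant $C'\ge1$. As $N\ge\kappa^2$, we conclude that
$$
\sum_\tau N^{-d(\tau)}\le2^{s+1}(2C')^L\kappa^{-L_1}.
$$
Insert this into (\ref{reduced}). The powers of $\kappa$ cancel and $2s+1\le8L$, so the proposition holds with $C_0=(2^9C')^2$.
\end{proof}

\section{Remarks on the Sampling Rate}
Fix $\epsilon=1/2$ and assume (\ref{range}). Suppose also that $\kappa^2\le\log n$ or $\mu rp^4\ge C_2$. Then the two theorems match up to an absolute constant. Algorithm~\ref{alg} recovers each fixed matrix of the class with high probability if $p\ge4C_1\nu(\kappa^2+\log n)$. It fails on some matrix of the class with high probability if $p\le\nu(\kappa^2+\log n)/256$. For example, let $p=1/2$ and $r=2$, and let $\mu$ be a large constant. Then the largest condition number which the algorithm tolerates in the worst case is of order $\sqrt n$.

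The tangent space condition of \cite{LV17} holds with high probability once $p$ exceeds a large multiple of $\nu\log n$, whatever the value of $\kappa$. This follows from Lemma~\ref{bernstein} with $\nu'=2\nu$. So Theorem~\ref{failure} also shows that this condition, which gives local convergence, does not give convergence from $P_\Omega(M)$.

Theorem~\ref{main} covers rectangular matrices as well. One pads $M$ with zero rows or columns, which remain zero in all iterates, and takes $\nu$ to be the largest squared row norm of $U$ and $V$.

We have not proved that the term $\kappa^2$ is necessary when $\mu rp^4$ is small, since Lemma~\ref{trap} needs the heavy row to dominate the noise accumulated in the other rows. Whether Algorithm~\ref{alg} tolerates larger condition numbers in that range is an open problem.

\end{document}
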